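# SMOOTH CONVEX GENERALIZED NASH EQUILIBRIUM PROBLEMS WITHOUT CONTINUOUS REFORMULATIONS OR CONVERGENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Nikaido-Isoda reformulation of a player convex generalized Nash equilibrium problem (GNEP) is known to be continuous if every strategy set has a Slater point or is a singleton. We determine, on the scale of Denjoy-Carleman classes, when smoothness can replace this condition. It can be dropped if the constraints are quasi-analytic and convex in all variables. In every class that is not quasi-analytic, each finite-dimensional Polish space is homeomorphic to the solution set of a game with linear costs and convex constraints of that class. The construction yields jointly convex games in $\mathbb R^3$ that have no lower semicontinuous reformulation, even with finitely many additional variables. It also yields one-parameter families of solvable player convex games for which no Borel rule always comes within a fixed distance of a solution. Finally, we give one solvable player convex game in $\mathbb R^3$, with computable $C^\infty$ data, on which the iterates of any randomized algorithm approach the solution set with probability zero.

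**Key Words:** Generalized Nash equilibrium problem; player convex; jointly convex; optimization reformulation; Slater condition; quasi-analytic function; Borel selection; lower bound.

## 1 Introduction

We study generalized Nash equilibrium problems (GNEPs) in which player $\nu\in\{1,\dots,N\}$ chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of the vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. Given the remaining blocks, this player minimizes a cost $\theta_\nu(\cdot,x^{-\nu})$ over
$$X_\nu(x^{-\nu}):=\{y^\nu\mid g^\nu(y^\nu,x^{-\nu})\le 0\},\qquad g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}.$$
A *solution* is a vector $x$ in which every block is feasible and optimal for its player. We write
$$\Omega(x):=X_1(x^{-1})\times\dots\times X_N(x^{-N}),\qquad W:=\{x\mid x\in\Omega(x)\}.$$
All games in this paper are *player convex* in the following sense.

**Assumption 1.1** *The functions $\theta_\nu$ and $g^\nu_i$ are continuous on $\mathbb R^n$ and convex with respect to $x^\nu$.*

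We call a game *fully convex* if, in addition, every $g_i^\nu$ is convex on $\mathbb R^n$. A fully convex game with $g^1=\dots=g^N$ is *jointly convex*.

Dreves, Kanzow, and Stein [8], extending [7], describe all solutions of a player convex GNEP as the zeros of a nonnegative function $V_\alpha$ on $W$. For a subclass containing the fully convex games with $W\ne\emptyset$, they also give an unconstrained objective $\bar V_{\alpha\beta}$. Their continuity results [8, Theorems 3.5 and 4.1] require each strategy set to satisfy the Slater condition or to be a singleton. For nonempty bounded $W$, this condition reduces solvability of the game to the minimization of a continuous function on a compact set [8, Remark 3.6].

Without the condition, $V_\alpha$ can be discontinuous [7]. This does not tell us whether another reformulation would do better, or whether smoother data would help. Later work treats differentiability [10], smooth dual gap functions [9], exact penalties [1], and methods based on KKT conditions [5, 15], under further assumptions. The structure of the solution set for generic data is studied in [6]. On the negative side, a solution need not satisfy even the approximate KKT conditions [3].

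Our aim is to find out how far the results of [8] can be extended by any reformulation or method. We measure the smoothness of the constraints by Denjoy-Carleman classes, which lie between the real analytic and the $C^\infty$ functions, and prove the following.

- In a quasi-analytic class, $V_\alpha$ and $\bar V_{\alpha\beta}$ are continuous for every fully convex game with $W\neq\emptyset$. No constraint qualification is needed.
- In any other class, the solution set of a fully convex game with linear costs can be, up to homeomorphism, any finite-dimensional Polish space. So can the set of non-normalized solutions of a jointly convex two-player game with fixed, strongly monotone quadratic costs.
- In each of these other classes, some jointly convex game in $\mathbb R^3$ has no lower semicontinuous reformulation in finitely many variables. For fully convex games in $\mathbb R^3$, the right-hand sides that admit a solution need not form a Borel set. Even when a solution always exists, there may be no Borel rule that always comes within distance $1/3$ of one.
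- There is a solvable, fully convex game in $\mathbb R^3$ with computable $C^\infty$ data on which no randomized Turing machine approaches the solution set with positive probability.

The closest earlier results known to us are the following. Datta [4] realizes real algebraic varieties as sets of totally mixed Nash equilibria. Those sets are σ-compact, and so do not obstruct reformulations. Richter and Wong [18] construct computable economies without computable equilibria. In such fixed point problems the solution set is effectively compact, so that some solution is still the limit of a computable sequence. Arbitrary Polish spaces are known to occur as extreme boundaries of Choquet simplices, in general of infinite dimension [11].

Our positive results adapt the treatment of weakly analytic convex constraints in [2]. The negative ones start from the classical observation that a convex function on a disc can have arbitrary lower semicontinuous boundary values. The set-theoretic examples that we use are also classical. Our contribution is their exact realization by smooth convex games, and the resulting threshold.

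Section 2 recalls the reformulations and the smoothness classes. Section 3 treats quasi-analytic constraints. Section 4 constructs games with prescribed solution sets, and Section 5 derives the lower bounds for solution methods. Section 6 applies the construction to the piecewise differentiability of $\bar V_{\alpha\beta}$, and Section 7 contains final remarks.

Notation: $\|\cdot\|$ is the Euclidean norm and $P_X$ is the projection onto a closed convex set $X$. A $G_\delta$ set is a countable intersection of open sets, and a σ-compact set is a countable union of compact sets. A Polish space is a separable, completely metrizable space. A Suslin set is a projection of a Borel set. Numbered statements of [8] refer to the preprint of October 2010.

## 2 Reformulations and Smoothness Classes

For $\alpha>0$, the regularized Nikaido-Isoda function is
$$\Psi_\alpha(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2 .$$
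For $x\in W$, let $V_\alpha(x)$ be its maximum over $y\in\Omega(x)$, attained at the unique point $y_\alpha(x)$.

Let $X$ be the closed convex hull of $W$. Suppose that $W\ne\emptyset$ and that $\Omega$ has nonempty values on $X$. The second requirement is automatic in a fully convex game, where $X=W$. Let $\bar V_\alpha(x)$ be the maximum of $\Psi_\alpha(x,\cdot)$ over $\Omega(P_X[x])$, attained at $\bar y_\alpha(x)$. For $0<\alpha<\beta$ and $c>0$, put
$$\bar V_{\alpha\beta}(x):=\bar V_\alpha(x)-\bar V_\beta(x)+c\|x-P_X[x]\|^2 .$$
Both $V_\alpha$ and $\bar V_{\alpha\beta}$ are nonnegative and vanish exactly at the solutions [8, Theorems 2.2 and 2.7].

For a lower bound we need a notion of reformulation that does not depend on these formulas.

**Definition 2.1** *A* lower semicontinuous reformulation *of a GNEP is a lower semicontinuous function $\Phi:\mathbb R^n\times\mathbb R^k\to[0,+\infty]$, for some $k\ge0$, such that $x$ is a solution if and only if $\Phi(x,\lambda)=0$ for some $\lambda\in\mathbb R^k$.*

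The value $+\infty$ allows for closed constraints, and $\lambda$ may contain multipliers, weights, or penalty parameters. We do not require that $\Phi$ be obtainable from the data in any practical way.

**Proposition 2.2**

*(a) The solution set of a player convex GNEP is a $G_\delta$ set.*

*(b) The GNEP has a lower semicontinuous reformulation if and only if its solution set is σ-compact.*

**Proof.** (a) The set $W$ is closed. For a player $\nu$ and an integer $j\ge1$, consider the set of $x\in W$ for which some $y^\nu\in X_\nu(x^{-\nu})$ satisfies
$$\|y^\nu\|\le j\quad\text{and}\quad\theta_\nu(y^\nu,x^{-\nu})\le\theta_\nu(x)-1/j.$$
This set is closed by continuity and compactness. Removing these countably many sets from $W$ leaves the solution set.

(b) The zero set of $\Phi$ is closed, so its projection is σ-compact. Conversely, let the solution set be a nonempty union of compact sets $K_j$, $j\in\mathbb N$. Then we may take for $\Phi$ the distance to the closed set $\bigcup_jK_j\times\{j\}$. If there is no solution, take $\Phi\equiv1$. □

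A *weight sequence* $M$ satisfies $1=M_0\le M_1\le\dots$ and $M_k^2\le M_{k-1}M_{k+1}$. Put $\Lambda_k:=k!\,M_k$. The *Denjoy-Carleman class* $C^M$ consists of the $C^\infty$ functions $\varphi$ such that, on each compact set,
$$|\partial^\kappa\varphi|\le CA^{|\kappa|}\Lambda_{|\kappa|}\quad\text{for all multi-indices }\kappa \tag{1}$$
with suitable constants $C,A$. This class contains the real analytic functions and is closed under sums, products, and composition.

The class is *quasi-analytic* if a function in it that vanishes with all derivatives at one point of a connected open set vanishes on that set. By the Denjoy-Carleman theorem, this holds if and only if
$$\sum_{k\ge1}\Lambda_{k-1}/\Lambda_k=\infty .$$
See [21] for these facts. The choice $M_k=1$ gives the real analytic functions. The Gevrey classes $M_k=(k!)^s$, $s>0$, are not quasi-analytic.

Let $\mathcal B_A$ be the Banach space of functions satisfying (1) on the whole space with the given $A$, normed by the least possible $C$. Since $\Lambda_j\Lambda_k\le\Lambda_{j+k}$, the Leibniz rule gives
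$$\mathcal B_A\cdot\mathcal B_{A'}\subseteq\mathcal B_{A+A'}. \tag{2}$$
We need the following standard fact with a constant $A$ that does not depend on the set.

**Lemma 2.3** *Suppose that $C^M$ is not quasi-analytic. For every open set $O\subseteq\mathbb R^m$ there is a nonnegative $\sigma\in\mathcal B_2$ with $\{\sigma>0\}=O$.*

**Proof.** Let $a_0\ge a_1\ge\dots>0$ have finite sum $a$. By [13, Theorem 1.3.5], there is a smooth $u\ge0$ with support in $[0,a]$, integral one, and $|u^{(k)}|\le2^k/(a_0\cdots a_k)$.

Take $a_0:=\delta$ and $a_k:=\min\{\delta,\Lambda_{k-1}/\Lambda_k\}$ for $k\ge1$. Then $a\to0$ as $\delta\to0$. For fixed $\delta$ we have $a_k=\Lambda_{k-1}/\Lambda_k$ for all large $k$, so $u\in\mathcal B_2$.

Tensor products of translates of such functions also belong to $\mathcal B_2$. Thus, for each point of $O$, some nonnegative element of $\mathcal B_2$ is positive at that point and has support in $O$. Select countably many of them whose sets of positivity cover $O$, and add them with sufficiently small positive weights. □

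## 3 Games with Quasi-Analytic Constraints

This section contains the positive half of the threshold. It rests on the following property, which is used for weakly analytic functions in [2].

**Lemma 3.1** *Let $\varphi:\mathbb R^m\to\mathbb R$ be convex and belong to a quasi-analytic class $C^M$. Suppose that $\varphi(y)\le0$ and $\varphi(y+v)\le0$. Then $\varphi(y+sv)<0$ for all $s\in(0,1)$, or $\varphi(\cdot+sv)=\varphi$ for all $s\in\mathbb R$.*

**Proof.** If $s\mapsto\varphi(y+sv)$ has a zero in $(0,1)$, it vanishes on $[0,1]$ by convexity, and on $\mathbb R$ by quasi-analyticity. A finite convex function that is constant on a line is constant on every parallel line [19, Section 8]. □

**Theorem 3.2** *Consider a fully convex GNEP with $W\ne\emptyset$ whose constraint functions belong to a quasi-analytic class. Then $y_\alpha$ and $V_\alpha$ are continuous on $W$, and $\bar y_\alpha$ and $\bar V_{\alpha\beta}$ are continuous on $\mathbb R^n$.*

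**Proof.** Let $x^k\to x$ in $W$ and $y^\nu\in X_\nu(x^{-\nu})$. Let $v\in\mathbb R^n$ have the block $y^\nu-x^\nu$ in position $\nu$ and zeros elsewhere. Fix $s\in(0,1)$. By Lemma 3.1, each index $i$ satisfies
$$g_i^\nu(x+sv)<0\qquad\text{or}\qquad g_i^\nu(x^k+sv)=g_i^\nu(x^k)\le0\ \text{ for all }k.$$
Hence $x^{k,\nu}+sv^\nu\in X_\nu(x^{k,-\nu})$ for large $k$. Letting $s\uparrow1$, we obtain $\operatorname{dist}(y^\nu,X_\nu(x^{k,-\nu}))\to0$.

Thus $\Omega$ is lower semicontinuous on $W=X$, and $\Omega\circ P_X$ is lower semicontinuous on $\mathbb R^n$. Both maps have closed graphs and nonempty convex values. For such maps, the unique maximizer of a continuous objective that is concave in $y$ depends continuously on $x$; see [12] and [8, Lemma 3.2]. This proves all assertions. □

Without full convexity, even polynomial constraints can make $y_\alpha$ discontinuous [8, Example 3.12]. The solution set nevertheless remains simple.

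**Theorem 3.3** *Consider a player convex GNEP in which every function $g_i^\nu(\cdot,x^{-\nu})$ belongs to a quasi-analytic class. Then the solution set is a finite Boolean combination of open sets. In particular, it is σ-compact.*

**Proof.** Fix $\nu$ and $J\subseteq\{1,\dots,m_\nu\}$, and define the linear subspace
$$L(x):=\{v\in\mathbb R^{n_\nu}\mid g_i^\nu(\cdot+sv,x^{-\nu})=g_i^\nu(\cdot,x^{-\nu})\text{ for all }s\in\mathbb R,\ i\in J\}.$$
The graph of $L$ is closed. By compactness of the Grassmannians, the sets $\{\dim L\ge k\}$ are closed, and $L$ is continuous on each set $\{\dim L=k\}$.

Let $E_{\nu,J}$ consist of those $x\in W$ for which some $v\in L(x)$ satisfies
$$\theta_\nu(x^\nu+v,x^{-\nu})<\theta_\nu(x),\qquad g_i^\nu(x^\nu+v,x^{-\nu})<0\quad(i\notin J).$$
For each $k$, the part of $E_{\nu,J}$ in $W\cap\{\dim L=k\}$ is relatively open in that set. Hence $E_{\nu,J}$ is a finite Boolean combination of open sets. It contains no solution, because $x^\nu+v$ also satisfies the constraints with $i\in J$.

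Conversely, suppose that $x\in W$ is not a solution. Choose a player $\nu$ with a better feasible strategy $y^\nu$, and put
$$v:=\tfrac12(y^\nu-x^\nu),\qquad J:=\{i\mid g_i^\nu(x^\nu+v,x^{-\nu})=0\}.$$
Lemma 3.1 gives $v\in L(x)$, and convexity then gives $x\in E_{\nu,J}$. The solution set is therefore $W\setminus\bigcup_{\nu,J}E_{\nu,J}$. □

**Corollary 3.4** *Under the assumptions of Theorem 3.3, replace the constraints by $g^\nu(x)\le b^\nu$. The vectors $b=(b^1,\dots,b^N)$ for which the game is solvable form a σ-compact set, and a solution can be chosen as a Borel function of $b$ on this set.*

**Proof.** Let an additional player with zero cost and no constraints control $b$. By Theorem 3.3, the pairs $(b,x)$ such that $x$ solves the game for $b$ form a σ-compact set. Its projection is σ-compact. A Borel set with σ-compact sections has a Borel selection by the Arsenin-Kunugui theorem [16, Theorem 18.18]. □

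## 4 Games with Prescribed Solution Sets

Throughout this section, $C^M$ is a fixed class that is not quasi-analytic. We first show that a convex function of this class can encode an arbitrary bounded upper semicontinuous function.

**Lemma 4.1** *Let $R>0$ and let $r:\mathbb R^d\to[0,R]$ be upper semicontinuous. There is a nonnegative $f\in C^M$ on $\mathbb R^d\times\mathbb R$ such that*

*(a) $f(z,t)=0$ if and only if $t\le r(z)$;*

*(b) $\frac12\|z\|^2+f(z,t)$ is convex in $(z,t)$;*

*(c) $f$ is nondecreasing in $t$, and $f(z,t)\ge4(t-R)$ for $t\ge R+1$.*

**Proof.** *Step 1: Definition of $f$.* Apply Lemma 2.3 to $(0,\infty)$, integrate twice, and rescale. This gives a function $\chi$ with
$$\chi=0\text{ on }(-\infty,0],\qquad \chi''\in\mathcal B_2,\qquad\chi''>0\text{ on }(0,\infty),\qquad\chi(1)=4.$$
Applying the lemma to $(R+1,R+2)$ and integrating once, we find $\eta\in\mathcal B_2$ with $\eta=1$ on $(-\infty,R+1]$ and $\eta=0$ on $[R+2,\infty)$.

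For each rational $q\in(0,R)$, the set $\{r<q\}$ is open. Choose a nonnegative $\sigma_q\in\mathcal B_2$ that is positive exactly on this set, and put
$$F_q(z,t):=\sigma_q(z)\chi(t-q)\eta(t),\qquad f(z,t):=\chi(t-R)+\sum_q\varepsilon_qF_q(z,t)^2 .$$
The function $\chi$ satisfies (1) with $A=2$ on bounded intervals, and $F_q$ vanishes unless $q\le t\le R+2$. By (2), $F_q^2\in\mathcal B_{12}$. We require the weights $\varepsilon_q>0$ to be so small that the series converges absolutely in $\mathcal B_{12}$. Then $f\in C^M$, and the series can be differentiated term by term.

*Step 2: The zero set.* We have $f(z,t)=0$ if and only if $t\le R$ and no rational $q\in(0,R)$ satisfies $r(z)<q<t$. This is equivalent to $t\le r(z)$.

*Step 3: Convexity.* Let dots denote derivatives along a line with direction $(\zeta,\tau)\in\mathbb R^d\times\mathbb R$. Abbreviate $\sigma=\sigma_q(z)$ and $\chi=\chi(t-q)$. Where $t\le R+1$, we have $F_q=\sigma\chi$ and
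$$\tfrac12(F_q^2)^{\cdot\cdot}=(\sigma\dot\chi+2\dot\sigma\chi)^2+\sigma^2\chi\ddot\chi+\chi^2(\sigma\ddot\sigma-3\dot\sigma^2)\ \ge\ \chi^2(\sigma\ddot\sigma-3\dot\sigma^2).$$
The last expression does not involve $\tau$. In this region $\chi$ is bounded, and so are $\sigma_q$ and its first two derivatives. Since $F_q^2$ has a bounded Hessian everywhere, there is $c_q>0$ such that
$$(F_q^2)^{\cdot\cdot}\ge\begin{cases}-c_q\|\zeta\|^2,&t\le R+1,\\ -c_q(\|\zeta\|^2+\tau^2),&R+1\le t\le R+2,\\ 0,&t\ge R+2.\end{cases}$$
The second derivative of $\frac12\|z\|^2+\chi(t-R)$ along the line is $\|\zeta\|^2+\chi''(t-R)\tau^2$. Thus (b) holds once we also require
$$\sum_q\varepsilon_qc_q\le\min\Big\{1,\ \min_{[1,2]}\chi''\Big\}. \tag{3}$$

Finally, $f(z,\cdot)$ is convex and vanishes on $(-\infty,0]$, so it is nondecreasing. Convexity of $\chi$ gives $\chi(s)\ge4s$ for $s\ge1$. This proves (c). □

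Let $S=\bigcap_{j\ge1}O_j\subseteq\mathbb R^d$ with open sets $O_j$, and define
$$r_S:=\sum_{j\ge1}2^{-j}\,\mathbf 1_{\mathbb R^d\setminus O_j}. \tag{4}$$
This function is upper semicontinuous, has values in $[0,1]$, and vanishes exactly on $S$.

Our first game has $d+1$ players with one variable each. Write $x=(z,t)\in\mathbb R^d\times\mathbb R$. Take $f$ from Lemma 4.1 with $r=r_S$ and $R=1$, and put
$$g(z,t):=\|z\|^2+\tfrac12f(z,t)+\tfrac12f(z,-t). \tag{5}$$
Then $g$ is convex, belongs to $C^M$, and satisfies
$$g(z,t)\ge\|z\|^2,\quad\text{with equality if and only if }|t|\le r(z). \tag{6}$$
For $b\in[1,2]$, the game $\Gamma_b$ has the constraints
$$\begin{array}{ll}\text{Players }1,\dots,d:& g(z,t)+t\le b,\\ \text{Player }d+1:& g(z,t)\le b.\end{array}$$
Its costs are any functions satisfying Assumption 1.1 such that
$$\theta_\nu\text{ is strictly decreasing in }x_\nu\text{ on }[-2,2]^{d+1}. \tag{7}$$
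For instance, one may take $\theta_\nu(x)=-x_\nu$ or $\theta_\nu(x)=(x_\nu-3)^2$.

**Theorem 4.2** *Let $S\subseteq\mathbb R^d$ be a $G_\delta$ set and $b\in[1,2]$. The game $\Gamma_b$ is fully convex, its set $W$ is compact, and the origin satisfies all constraints strictly. For all costs satisfying (7), its solution set is*
$$\{(z,0)\mid z\in S,\ z\ge0,\ \|z\|^2=b\}.$$

**Proof.** We have $g(0)=0$. By (6) and Lemma 4.1 (c), the inequality $g(z,t)\le2$ implies $\|z\|^2\le2$ and $|t|\le2$. Hence $W$ is compact. If one of the first $d$ players deviates feasibly from a point of $W$, the new point satisfies $\|z\|^2\le b-t\le4$. All feasible deviations from $W$ therefore lie in $[-2,2]^{d+1}$. By (7), a point of $W$ is a solution if and only if each player uses the largest element of that player's strategy set.

Let $(z,t)$ be a solution. By (6), the strategy set of the last player contains $r(z)$, so $t\ge r(z)\ge0$. Maximality of $t$ and continuity give $g(z,t)=b$. The constraint of the other players now yields $t\le0$. Thus $t=r(z)=0$, which means that $z\in S$ and $\|z\|^2=b$. Since $g(\cdot,0)=\|\cdot\|^2$, player $\nu\le d$ has the strategy set $[-|z_\nu|,|z_\nu|]$. It follows that $z\ge0$.

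Conversely, let $z\in S$, $z\ge0$, and $\|z\|^2=b$. At $(z,0)$ the strategy sets are $[-z_\nu,z_\nu]$ for $\nu\le d$ and $\{0\}$ for the last player. Hence $(z,0)$ is a solution. □

A jointly convex game with smooth costs and a nonempty compact set $W$ always has a *normalized* solution. This is a solution of the variational inequality on $W$ for the map $F:=(\nabla_{x^\nu}\theta_\nu)_\nu$. One purpose of [7, 8] is to reach the other solutions as well. We show next that these can be prescribed.

Take $f$ from Lemma 4.1, now with $r(z):=\min\{\|z\|^2,2\}+r_S(z)$ and $R=3$. For $x^1,x^2\in\mathbb R^d$, put
$$G(x^1,x^2):=\|x^2\|^2+f\big(x^2,\|x^1-2x^2\|^2\big).$$
For $b\in[1,2]$, let $\Delta_b$ be the game
$$\begin{array}{llll}\text{Player 1:}&\min\limits_{x^1}\ \|x^1\|^2&\text{s.t.}&G(x^1,x^2)\le b,\\ \text{Player 2:}&\min\limits_{x^2}\ \|x^2-x^1\|^2&\text{s.t.}&G(x^1,x^2)\le b.\end{array}$$

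**Theorem 4.3** *Let $S\subseteq\mathbb R^d$ be a $G_\delta$ set and $b\in[1,2]$. The function $G$ is convex and coercive, belongs to $C^M$, and satisfies $G(0)=0$. The map $F$ of the game $\Delta_b$ is strongly monotone, and the origin is the only normalized solution. The set of all other solutions is*
$$\{(z,z)\mid z\in S,\ \|z\|^2=b\}.$$

**Proof.** The function $\|z\|^2+f(z,t)$ is convex and nondecreasing in $t$. Substituting a convex quadratic for $t$ preserves convexity and membership in $C^M$. Coercivity and $G(0)=0$ follow from Lemma 4.1. The linear map $F(x)=(2x^1,2x^2-2x^1)$ satisfies $F(x)^Tx\ge\|x\|^2$. Hence the origin is the unique normalized solution.

Fix $x^2=z$ with $\|z\|^2\le b$; for other $z$, player 1 has no feasible strategy. Then $X_1(z)$ is the closed ball with centre $2z$ and radius $\rho$, where
$$\rho^2=\max\{t\mid f(z,t)\le b-\|z\|^2\}\ \ge\ r(z)\ \ge\ \|z\|^2 .$$
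The first inequality is an equality exactly when $\|z\|^2=b$, and the second exactly when $z\in S$.

If $z=0$, the best response of player 1 is $0$. Otherwise it is $\mu z$, where
$$\mu=\max\{0,\,2-\rho/\|z\|\}\in[0,1].$$
We have $\mu=1$ if and only if $z\in S$ and $\|z\|^2=b$.

In either case the best response $x^1$ satisfies $\|x^1\|^2\le b\le2$. Lemma 4.1 (a) gives $G(x^1,x^1)=\|x^1\|^2\le b$. The unique best response of player 2 to $x^1$ is therefore $x^1$ itself. Consequently, the solutions are exactly the points $(z,z)$ with $z=0$ or $\mu=1$. □

**Corollary 4.4** *A topological space is homeomorphic to the solution set of a player convex GNEP if and only if it is Polish and has finite covering dimension. Every such space is homeomorphic to the solution set of a game $\Gamma_1$, and to the set of non-normalized solutions of a game $\Delta_1$.*

**Proof.** A subspace of $\mathbb R^n$ is Polish if and only if it is a $G_\delta$ set [16, Theorem 3.11]. Necessity thus follows from Proposition 2.2 (a).

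By the Menger-Nöbeling theorem, a separable metrizable space of finite dimension embeds into some $\mathbb R^{d-1}$. It therefore embeds into $\{z\in\mathbb R^d\mid z>0,\ \|z\|=1\}$. If the space is Polish, its image $S$ is a $G_\delta$ set. Apply Theorems 4.2 and 4.3. □

**Corollary 4.5** *There is a convex, coercive $g\in C^M$ on $\mathbb R^3$ with $g(0)=0$ and the following property. For every $b\in[1,2]$ and all costs satisfying (7), the jointly convex three-player game with the single constraint $g(x)\le b$ has no lower semicontinuous reformulation.*

**Proof.** Use (5) with $d=2$ and $S=\{z\mid z_1\notin\mathbb Q\}$. As before, a feasible point is a solution if and only if every player uses the largest feasible value. By (6), a point $(z,0)$ has this property exactly when $z\in S$, $z\ge0$, and $\|z\|^2=b$.

If the solution set were σ-compact, so would be its intersection with $\{t=0\}$ and the projection of that intersection onto the first coordinate. This projection is $[0,\sqrt b]\setminus\mathbb Q$, which is not σ-compact by Baire's theorem. Proposition 2.2 (b) completes the proof. □

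**Remark 4.6** (a) The games $\Gamma_b$ violate the hypothesis of [8, Theorem 3.5] for only one player. Since $g$ is strongly convex in $z$, every nonempty strategy set of the first $d$ players has a Slater point or is a singleton. On $W$, the strategy set of the last player has a Slater point or is the interval $[-r(z),r(z)]$. At every solution it is a singleton.

(b) The dimension in Corollary 4.5 is minimal. In a fully convex game with two scalar players, $X_\nu$ has a convex graph and its domain is an interval. Let $\xi_k\to\xi$ from one side within this interval, and write $\xi_k=(1-s_k)\xi+s_k\xi'$ with a fixed $\xi'$ in the domain and $s_k\to0$. For $y\in X_\nu(\xi)$ and $y'\in X_\nu(\xi')$, the points $(1-s_k)y+s_ky'\in X_\nu(\xi_k)$ converge to $y$. So $\Omega$ is lower semicontinuous on $W$, and $V_\alpha$ is continuous. ◊

## 5 Lower Bounds for Solution Methods

A method might find one solution without describing all of them. We now show that this weaker goal cannot be reached either.

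Let $d=2$. The next two theorems hold with either of the following meanings of $T_b$:

- the solution set of the fully convex game $\Gamma_b$ in $\mathbb R^3$, with costs $\theta_\nu(x)=-x_\nu$;
- the set of non-normalized solutions of the jointly convex game $\Delta_b$ in $\mathbb R^4$.

For a $G_\delta$ set $D\subseteq[1,2]\times[0,1]$, choose $S:=\{z\in\mathbb R^2\mid(\|z\|^2,z_1)\in D\}$. By Theorems 4.2 and 4.3, the first coordinates $x_1$ of the points of $T_b$ form the section of $D$ at $b$:
$$\{x_1\mid x\in T_b\}=D_b:=\{s\mid(b,s)\in D\}. \tag{8}$$

A *Borel method* is a sequence of Borel maps $x^k:[1,2]\times[0,1]\to\mathbb R^n$. The second argument $\omega$ is a uniformly distributed random seed. The method *succeeds* at $(b,\omega)$ if the sequence $\{x^k(b,\omega)\}$ is bounded and all its accumulation points belong to $T_b$.

This covers every iteration whose steps are Borel functions of $b$, earlier iterates, and random numbers. Exact real arithmetic is allowed, and the method may be designed for the particular constraint function.

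**Theorem 5.1** *Suppose that $C^M$ is not quasi-analytic.*

*(a) For every Suslin set $E\subseteq[1,2]$, the set $S$ can be chosen so that $T_b\ne\emptyset$ if and only if $b\in E$. In particular, the set of these $b$ need not be Borel.*

*(b) The set $S$ can be chosen so that $T_b\neq\emptyset$ for all $b\in[1,2]$ and the following two statements hold.*

- *Every Borel map $x:[1,2]\to\mathbb R^n$ satisfies $\operatorname{dist}(x(b),T_b)\ge1/3$ for uncountably many $b$.*
- *Every Borel method has success probability zero for uncountably many $b$.*

**Proof.** We use three classical facts.

1. For every nondegenerate compact interval $J$, each Suslin subset of $[1,2]$ is the projection of a $G_\delta$ subset of $[1,2]\times J$. Some Suslin sets are not Borel [16, Section 14.A].
2. There are disjoint sets $C_0,C_1\subseteq[1,2]$ with Suslin complements such that no Borel set contains $C_0$ and misses $C_1$ [16, Section 35.A].
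3. Let $B\subseteq[1,2]$ and $P\subseteq B\times[0,1]$ be Borel, and let every section $P_b$, $b\in B$, have positive measure. Then $P$ contains the graph of a Borel function on $B$ [16, Corollary 18.7].

Part (a) follows from Fact 1 and (8).

For (b), put $J_0:=[0,1/6]$ and $J_1:=[5/6,1]$. Choose $G_\delta$ sets $D^i\subseteq[1,2]\times J_i$ with projections $[1,2]\setminus C_i$, and let $D:=D^0\cup D^1$. This is a $G_\delta$ set. All its sections are nonempty because $C_0\cap C_1=\emptyset$. We claim that
$$\text{no Borel function } s \text{ has } \operatorname{dist}(s(b),D_b)<\tfrac13\text{ for all but countably many } b. \tag{9}$$
Indeed, $D_b\subseteq J_1$ for $b\in C_0$, and $D_b\subseteq J_0$ for $b\in C_1$. Apart from countably many exceptions, such a function would exceed $1/2$ on $C_0$ and be smaller than $1/2$ on $C_1$. A countable modification of $\{s>1/2\}$ would then contradict Fact 2. The first statement follows from (8) and (9).

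Given a Borel method, put $\ell(b,\omega):=\liminf_kx_1^k(b,\omega)$ and
$$P:=\{(b,\omega)\mid \ell(b,\omega)\in D_b\}.$$
This set is Borel. By (8), it contains every pair at which the method succeeds. The set $B$ of all $b$ for which $P_b$ has positive measure is Borel as well.

Fact 3 gives a Borel function $\omega(\cdot)$ on $B$ with $\ell(b,\omega(b))\in D_b$. By (9), the set $[1,2]\setminus B$ is uncountable. For each $b$ in this set, the successful seeds are contained in a null set. □

In Theorem 5.1 the bad right-hand sides depend on the method. For methods that run on a Turing machine, one game defeats all of them.

A *randomized algorithm* is a Turing machine that reads a sequence $\omega$ of independent fair bits and writes rational vectors $x^0,x^1,\dots$. No bound is placed on its running time. We use the standard effective classes $\Pi^0_2$, $\Sigma^1_1$, and $\Pi^1_1$ from [17]. The *hyperarithmetical* points include all limits, and all finitely iterated limits, of computable sequences.

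**Theorem 5.2** *There are a set $S$ and a choice of $f\in C^\infty$ in Section 4 for which the data of the game and all their derivatives are computable, $T_1\ne\emptyset$, and the following statements hold.*

*(a) No point in the closure of $T_1$ is hyperarithmetical.*

*(b) For every randomized algorithm, the probability that it writes an infinite sequence with $\operatorname{dist}(x^k,T_1)\to0$ is zero.*

**Proof.** *Step 1: The set $S$.* There are disjoint $\Pi^1_1$ sets $Q_0,Q_1\subseteq\mathbb N$ that no hyperarithmetical set separates [17, Section 4B]. Let $\mathcal C:=\{0,1\}^{\mathbb N}$ and
$$K:=\{u\in\mathcal C\mid u(j)=i\text{ for all }j\in Q_i,\ i=0,1\}.$$
This set is nonempty and compact, and it has no hyperarithmetical element. It is $\Sigma^1_1$, since the complements of the $Q_i$ are $\Sigma^1_1$ and this class is closed under quantification over $\mathbb N$.

By the normal form for $\Sigma^1_1$ sets, $K$ is the projection of an effectively closed subset of $\mathcal C\times\mathbb N^{\mathbb N}$. Code $\mathbb N^{\mathbb N}$ by the binary sequences with infinitely many ones. Then $K$ is the projection of a $\Pi^0_2$ set $H\subseteq\mathcal C\times\mathcal C$.

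Identify $\mathcal C\times\mathcal C$ with the middle-thirds Cantor set by interleaving digits. Now $H\subseteq[0,1]$ is the intersection of a uniformly effective sequence of open subsets of $\mathbb R$, and
$$\emptyset\neq\operatorname{cl}H\subseteq K\times\mathcal C. \tag{10}$$
Put $S:=H\times\mathbb R$. The proofs of Theorems 4.2 and 4.3 determine the solutions from properties (a)–(c) of Lemma 4.1 alone. They show that the first coordinates of the points of $T_1$ form the set $H$. Thus (10) proves $T_1\ne\emptyset$ and statement (a).

*Step 2: Computability of the data.* By (4), for either choice of $r$ in Section 4, one can enumerate rational open balls with union $\{r<q\}$, uniformly in $q$.

In place of Lemma 2.3, assign to the ball with centre $p$ and radius $\rho$ the function $\exp(-1/(\rho^2-\|z-p\|^2))$, extended by zero. Sum these functions with positive rational weights. Choose the $j$th weight so that all derivatives of the $j$th term up to order $j$ are bounded by $2^{-j}$. The sum and all its derivatives are then computable and have computable global bounds.

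Integration preserves computability. Hence $\chi$, $\eta$, and the $F_q$ are computable together with their derivatives, uniformly in $q$. We can also compute admissible constants $c_q$ and a positive lower bound for the right-hand side of (3). Enumerate the numbers $q$, and choose the weights $\varepsilon_q$ by the same rule as above, decreasing them so that (3) holds. The resulting $f$ has the properties (a)–(c) of Lemma 4.1 and is computable with all its derivatives.

*Step 3: Randomized algorithms.* We use the classical majority argument; compare [20]. Suppose that the event $E$ in (b) has positive probability. For $\omega\in E$, the number $\ell(\omega):=\liminf_kx_1^k(\omega)$ belongs to $\operatorname{cl}H$. By the Lebesgue density theorem, there is a finite initial string of bits conditional on which $E$ has probability greater than $1/2$.

Let $E_j$ be the event that the output is infinite and that $\ell(\omega)$ is a point $(u,v)\in\mathcal C\times\mathcal C$ with $u(j)=1$. These events are arithmetical, uniformly in $j$. Their conditional probabilities $p_j$ are therefore uniformly arithmetical too. This follows by induction on the quantifiers, since the measure of a countable union is the supremum of the measures of its finite subunions.

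By (10), we have $E\subseteq E_j$ for $j\in Q_1$ and $E\cap E_j=\emptyset$ for $j\in Q_0$. Thus the arithmetical set $\{j\mid p_j>1/2\}$ contains $Q_1$ and misses $Q_0$, a contradiction. □

We can now state the threshold.

**Corollary 5.3** *For a weight sequence $M$, the following statements are equivalent.*

*(a) The class $C^M$ is quasi-analytic.*

*(b) The functions $V_\alpha$ and $\bar V_{\alpha\beta}$ are continuous for every jointly convex GNEP with constraints in $C^M$ and $W\ne\emptyset$.*

*(c) Every player convex GNEP with constraints in $C^M$ has a lower semicontinuous reformulation.*

*(d) For every player convex GNEP with constraints in $C^M$, the right-hand sides that admit a solution form a Borel set.*

*(e) For every player convex GNEP with constraints in $C^M$, some Borel function of the right-hand side returns a solution whenever one exists.*

**Proof.** If (a) holds, the other statements follow from Theorems 3.2 and 3.3, Proposition 2.2, and Corollary 3.4. Suppose that (a) fails. Corollary 4.5 refutes (c). It also refutes (b), because a continuous $V_\alpha$, extended by $+\infty$ outside $W$, is a lower semicontinuous reformulation. Theorem 5.1, applied to $\Gamma_b$, refutes (d) and (e). □

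**Remark 5.4** Theorem 5.1 is sharp in two further respects. For any player convex game, Proposition 2.2 (a), applied with an additional player, shows that the pairs $(b,x)$ with $x$ a solution for $b$ form a $G_\delta$ set. The solvable right-hand sides therefore always form a Suslin set. Moreover, the Jankov-von Neumann theorem [16, Theorem 18.1] provides a Lebesgue measurable choice of solutions, which agrees almost everywhere with a Borel function. Hence "uncountably many" cannot be replaced by "a set of positive measure". ◊

## 6 Nondifferentiability of the Unconstrained Reformulation

The irregular behaviour in Section 4 takes place on the boundary of the feasible set. The projection in $\bar V_{\alpha\beta}$ can spread it over an open subset of $\mathbb R^n$.

**Example 6.1** Let $0<\alpha<\beta$, and let $w:\mathbb R\to[1/2,1]$ be upper semicontinuous. Define $g$ by (5), using Lemma 4.1 with $d=2$, $R=1$, and $r(z):=w(z_1)$. Player 1 controls $z\in\mathbb R^2$ and has zero cost. Player 2 controls $t$ and has the cost $-2\beta t$. Both have the constraint $g(z,t)\le1$.

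Consider a point $x=(z,t)$ of the open set
$$U:=\{(z,t)\mid\|z\|>1,\ z_2>0,\ |t|<1/4\},$$
and put $\rho:=w(z_1/\|z\|)$. By (6), the set $X$ lies in the cylinder $\{\|z\|\le1\}$ and contains $(z/\|z\|,t)$. This point is therefore $P_X[x]$. The strategy sets at $P_X[x]$ are the unit disc and $[-\rho,\rho]$. Hence
$$\bar y_\alpha(x)=\bar y_\beta(x)=(z/\|z\|,\ \rho)$$
and
$$\bar V_{\alpha\beta}(x)=\Big(c+\frac{\beta-\alpha}2\Big)(\|z\|-1)^2+\frac{\beta-\alpha}2(\rho-t)^2 .$$
We have $\rho-t>0$, and $(\|z\|,z_1/\|z\|,t)$ are smooth coordinates on $U$. Thus $\bar V_{\alpha\beta}$ is continuous, or differentiable, at $x$ exactly when $w$ has that property at $z_1/\|z\|$.

(a) Let $w=(1+r_S)/2$, where $S\subseteq\mathbb R$ is a dense $G_\delta$ set of measure zero. Then $w$ is discontinuous at every point outside $S$. So $\bar V_{\alpha\beta}$ is discontinuous almost everywhere in $U$.

(b) Let $w$ be continuous and nowhere differentiable. Then $\bar y_\alpha$ and $\bar V_{\alpha\beta}$ are continuous and nowhere differentiable on $U$. ◊

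**Remark 6.2** Example 6.1 (b) satisfies the hypotheses of [8, Theorem 4.4], as stated in the preprint, at every point of $U$. The data are smooth, the game is jointly convex, and $\bar y_\alpha$ is continuous there. The $y$-gradients of the two active constraints at $\bar y_\alpha(x)$ are $(2z/\|z\|,0)$ and $0$. Every subfamily thus has constant rank, as required by [8, Assumption 4.2].

The conclusion of that theorem, that $\bar y_\alpha$ is piecewise continuously differentiable, fails: such maps are locally Lipschitz and hence differentiable almost everywhere. The reason is that the rank condition is imposed only along the graph of $\bar y_\alpha$. Janin's theorem [14] on the existence of multipliers needs constant rank for $y$ in a full neighbourhood, and player 2 has no multiplier here. The example does not contradict [8, Corollaries 3.11 and 4.5], which also assume Slater points or singletons. ◊

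## 7 Final Remarks

Among the Denjoy-Carleman classes, the quasi-analytic ones are exactly those in which the continuity results of [8] hold for fully convex games without any condition on the strategy sets. In all other classes the obstruction lies in the solution set itself, so a different objective function cannot remove it.

The lower bounds concern exact solutions and the distance to them. They do not exclude finding points at which $V_\alpha$ is small, and they do not conflict with convergence theorems that assume a constraint qualification for each player. The constraint functions are special, since adding $\varepsilon\|x\|^2$ to them restores the condition of [8]. On the other hand, Corollary 4.5 holds for a whole interval of right-hand sides and for all costs satisfying (7), so perturbing only those data does not help.

The reformulation obtained from Theorem 3.3 and Proposition 2.2 is purely existential. It remains open whether player convex games with quasi-analytic constraints have a continuous reformulation, valid without constraint qualifications, that is as cheap to evaluate as $V_\alpha$.
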